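# Averaging after inversion and the choice of a filter from a single data set

Claude

*Autonomous unpublished manuscript*

## Abstract

An ill-conditioned linear system is measured $N$ times, each data set is inverted separately by an arbitrary non-linear method, and the estimates are averaged. We characterize what such procedures can achieve when the noise is white and Gaussian with known variance. Every one of them is matched by a rule which uses a *single* data set to select singular components, and then estimates those components by least squares from the averaged data. The maximum risks are compared to within a universal multiple of the iterated logarithm $\log^*N$. The comparison holds simultaneously for parameter and predictive error, on every set of solutions which is closed under shrinking and sign changes of the singular components. The converse holds with the factor 2.

We also find, to within constants, the best predictive risk for sparse solutions and the attainable trade-offs between ellipsoids when the singular values are of order $i^{-p}$. In the latter case, with noise level $\sigma$ and a sufficiently fine discretization, averaging can adapt to an unknown smoothness in $[\beta_0,\beta_1]$ if and only if $N=O(\sigma^{-2/(4\beta_1+4p+1)})$.

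## 1. Introduction

We wish to recover the solution of

$$y=Ax, \tag{1}$$

where $A$ is a real, possibly ill-conditioned, $m\times n$ matrix, from repeated measurements

$$z^{(j)}=y+u^{(j)},\qquad j=1,\dots,N. \tag{2}$$

The errors are independent and Gaussian, with mean zero and covariance $\sigma^2I$. We take $\sigma$ to be known. Our lower bounds then apply also to methods which must estimate it.

O'Brien and Holt [14] studied filters with one regularization parameter for each singular value of $A$. They observed that a single ideal filter minimizes both the parameter and the predictive mean-square error, and they proposed to approximate it by generalized cross-validation. They closed by advising that repeated measurements be inverted one at a time and averaged afterwards. This leads to estimates of the form

$$\hat x=\frac1N\sum_{j=1}^N\phi_j(z^{(j)}). \tag{3}$$

Under the names of one-shot averaging and divide and conquer, (3) has since become a basic method of distributed estimation.

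The mean of the data is sufficient in (2), so (3) cannot improve on the best inversion of that mean. How much does it lose? If a good linear filter is known in advance it loses nothing, because inversion and averaging commute. Zhang, Duchi and Wainwright [17] and Mücke and Blanchard [12] have shown that averaged kernel methods are likewise optimal when they are tuned to a known smoothness.

The difficulty arises when the filter must be chosen from the data. Szabó and van Zanten [15] showed that one natural local choice, by marginal likelihood, fails. In sparse regression, Lee, Liu, Sun and Taylor [10] obtain the optimal rate by thresholding *after* the average. Neither result excludes a better choice of the maps $\phi_j$. These maps may be designed with $N$ in mind, may correct their own bias at the expense of a large variance, and may put large weights of either sign on rare events. The lower bounds for adaptation in [16] and [3] restrict the number of bits transmitted, whereas (3) places no limit on the size of each estimate.

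In this paper we treat all procedures of the form (3). Call a set of solutions *solid* if it is closed under shrinking and sign changes of the singular components. Our main result, Theorem 2, says that on solid sets the following two methods are equivalent, up to a universal multiple of $\log^*N$ in the maximum risk:

1. invert each of the $N$ data sets in any manner, and average;
2. choose a zero–one filter from one data set, and apply it to the mean of $N$ others.

Thus the repetitions reduce the variance, but contribute almost nothing to the choice of the filter. The theorem holds for every matrix $A$, and gives a formula for the minimax risk of (3) on every solid set, to within the same factor. It rests on a pointwise comparison, Theorem 1, in which the filter is chosen from $O(\log N)$ data sets. The main tool is Borell's reverse hypercontractive inequality [1], which has been used for converse theorems in information theory by Liu, van Handel and Verdú [11].

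In Sections 4 and 5 we solve two standard problems to within constant factors. The first is the imitation of the ideal filter in predictive error. The second is adaptation to unknown smoothness when the singular values decay polynomially.

## 2. Class of estimators

Let $A$ have the non-zero singular values $s_1\geqslant\dots\geqslant s_r$, and let $x$ be orthogonal to its kernel. Denote by $a_i$ the components of $x$ along the right singular vectors, and by $b_i=s_ia_i$ and $c_i^{(j)}$ the components of $y$ and $z^{(j)}$ along the left singular vectors. Then

$$c^{(j)}=b+\sigma\xi^{(j)},$$

where the $\xi^{(j)}$ are independent standard Gaussian vectors in $\mathbb R^r$. We use the losses

$$\sum_{i=1}^r w_i(\hat b_i-b_i)^2,\qquad w_i>0.$$

The parameter error $X=\|\hat x-x\|^2$ has $w_i=s_i^{-2}$, and the predictive error $Y=\|A\hat x-y\|^2$ has $w_i=1$. In proofs we rescale so that $\sigma=1$.

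A non-empty set $\Theta\subset\mathbb R^r$ is solid if $b\in\Theta$ and $|b_i'|\leqslant|b_i|$ for all $i$ imply $b'\in\Theta$. Ellipsoids aligned with the singular vectors, weighted $\ell_q$ balls, sets of sparse vectors, and unions of these are all solid.

An *averaged estimator* has the form

$$\hat b=\frac1N\sum_{j=1}^N\phi_j(c^{(j)}),$$

where each $\phi_j(c^{(j)})$ has finite second moments for every $b$. The maps may depend on $A$, $\sigma$ and $N$. They may also depend on auxiliary random variables, shared or not, which are independent of the $c^{(j)}$ and whose law does not involve $b$. These include the components of the data orthogonal to the range of $A$. We write

$$R_i(b)=\mathsf E(\hat b_i-b_i)^2,\qquad R(b)=\sum_i w_iR_i(b).$$

We call the estimator *symmetric* if all the $\phi_j$ equal one non-random map $\phi$, whose $i$th component is odd in $c_i$ and even in the other variables. In this proviso and from now on, $\phi_i$ denotes that component. For a symmetric estimator,

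$$R_i(b)=(g_i(b)-b_i)^2+N^{-1}\operatorname{Var}\phi_i,\qquad g_i(b)=\mathsf E\,\phi_i(b+\sigma\xi). \tag{4}$$

**LEMMA 1.** *For every averaged estimator there is a symmetric one whose maximum risk is no larger, on every solid set and for every choice of weights.*

**PROOF.** Take the expectation over the auxiliary variables, and average over permutations of the data sets. Then average $\epsilon\,\hat b(\epsilon c^{(1)},\dots,\epsilon c^{(N)})$ over all diagonal matrices $\epsilon$ with entries $\pm1$. The result is symmetric. By Jensen's inequality, its $R_i(b)$ is at most the mean of the original $R_i(\epsilon b)$. ∎

Our second class is much simpler. Let $\bar c$ be the mean of the $N$ data sets. Let the *pilot* $c'$ be an independent Gaussian vector with mean $b$ and covariance $\sigma^2I/L$. For integer $L$, this is the mean of $L$ further data sets. A *pilot filter of size $L$* uses $c'$, and possibly a randomization, to choose a set $S\subset\{1,\dots,r\}$. It then puts $\hat b_i=\bar c_i$ for $i\in S$, and $\hat b_i=0$ otherwise. Its risks are

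$$\Pi_i(b)=b_i^2\,\mathsf P(i\notin S)+\frac{\sigma^2}N\,\mathsf P(i\in S),\qquad \Pi(b)=\sum_iw_i\Pi_i(b). \tag{5}$$

The ideal filter of [14], applied to $\bar c$, has the factors $b_i^2/(b_i^2+\sigma^2/N)$. Its risk lies between one half of and the whole of

$$I(b)=\sum_iw_i\min(b_i^2,\sigma^2/N).$$

We shall need the familiar fact (compare [6]) that every estimator based on the $N$ data sets satisfies

$$\sup_\Theta R\geqslant\tfrac17\sup_\Theta I\qquad\text{for solid }\Theta. \tag{6}$$

To see this, fix $b\in\Theta$ and give independent random signs to the numbers $t_i=\min(|b_i|,\sigma N^{-1/2})$. Each sign is misjudged with probability at least $\mathsf P(\xi_1>1)>1/7$, and a wrong sign costs at least $w_it_i^2$.

## 3. Reduction to a single data set

For a non-negative random variable $H$ and a real $\alpha\ne0$, write $\|H\|_\alpha=(\mathsf EH^\alpha)^{1/\alpha}$. Let $\eta$ and $\zeta$ be independent standard Gaussian vectors, and put $\xi=\omega\eta+(1-\omega^2)^{1/2}\zeta$ with $0\leqslant\omega<1$. Borell's inequality [1] states that, for measurable $h\geqslant0$,

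$$\big\|\mathsf E[h(\xi)\mid\eta]\big\|_{\alpha'}\geqslant\|h(\xi)\|_\alpha
\quad\text{if}\quad \alpha'<\alpha<1,\quad \omega^2\leqslant\frac{1-\alpha}{1-\alpha'}. \tag{7}$$

The inequality does not involve the dimension, and $\alpha'$ may be negative.

The idea of the reduction is as follows. If $\phi_i$ removes most of the bias in component $i$, then it must fluctuate at least on the scale of the noise. If the variance is much smaller than that of least squares, then it does not. A pilot can distinguish these cases, and (7) shows that it can do so even when the fluctuations come from rare events.

**THEOREM 1.** *For every symmetric averaged estimator and every real $L\geqslant8$, there is a pilot filter of size $L$ such that, for all $b$ and $i$,*

$$\Pi_i(b)\leqslant100\,R_i(b)+\Big(\frac{96}N+e^{1-L/4}\Big)\min(b_i^2,\sigma^2). \tag{8}$$

*In particular, if also $L\geqslant4+4\log N$, then $\Pi(b)\leqslant100R(b)+97I(b)$ for all $b$ and all weights.*

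**PROOF.** Define

$$F_i(c')=\mathsf E_\zeta\,\phi_i\big(c'+(1-1/L)^{1/2}\zeta\big)^2,\qquad S=\{i:F_i(c')>1/48\}.$$

Below, moments of $\phi_i$ refer to $\phi_i(c)$ with $c=b+\xi$.

We first bound the probability of retaining $i$. We have

$$\mathsf EF_i=\mathsf E\phi_i^2\leqslant\operatorname{Var}\phi_i+2(g_i-b_i)^2+2b_i^2 .$$

Markov's inequality and (4) give $N^{-1}\mathsf P(i\in S)\leqslant96R_i+96b_i^2/N$. Since the probability is also at most one,

$$N^{-1}\mathsf P(i\in S)\leqslant96R_i(b)+96N^{-1}\min(b_i^2,1). \tag{9}$$

Now suppose that $b_i\neq0$. Call $i$ *active at $b$* if $|g_i(b)|\geqslant|b_i|/2$. By (4),

$$b_i^2\leqslant4R_i(b)\qquad\text{if $i$ is not active.} \tag{10}$$

Suppose that $i$ is active. Given $|c_i|$ and the other components of $c$, the sign of $c_i$ has mean $\tanh(b_i|c_i|)$. Because $\phi_i$ is odd in $c_i$, it follows that

$$g_i(b)=\mathsf E[\phi_i(c)\tanh(b_ic_i)].$$

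Hölder's inequality then gives

$$\tfrac12|b_i|\leqslant\big\||\phi_i|\big\|_{3/2}\,\min\big(1,\ |b_i|\,\big\||c_i|\big\|_3\big).$$

If $|b_i|\leqslant1$, then $\||c_i|\|_3\leqslant(\mathsf Ec_i^4)^{1/4}\leqslant10^{1/4}<2$. Hence, in all cases,

$$\|\phi_i^2\|_{3/4}=\big\||\phi_i|\big\|_{3/2}^2\geqslant\tfrac1{16}\max(1,b_i^2).$$

Put $\ell=L/4-1\geqslant1$. Apply (7) to $h(\xi)=\phi_i(b+\xi)^2$, with $\omega^2=1/L$, $\alpha=3/4$ and $\alpha'=-\ell$. The conditional expectation in (7) is $F_i(b+L^{-1/2}\eta)$, so

$$\mathsf EF_i^{-\ell}\leqslant\big(16/\max(1,b_i^2)\big)^{\ell}.$$

Markov's inequality now yields

$$\mathsf P(i\notin S)\leqslant\big(3\max(1,b_i^2)\big)^{-\ell}\leqslant e^{1-L/4}\min(1,b_i^{-2})\qquad\text{if $i$ is active.} \tag{11}$$

Substitution of (9), (10) and (11) in (5) proves (8). The last assertion follows because $N^{-1}\min(b_i^2,1)\leqslant\min(b_i^2,1/N)$. ∎

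The order $\log N$ cannot be reduced in the last assertion. Take $r=1$ and $\sigma=1$, and let

$$\phi(c)=ue^{-u^2/2}\sinh(uc)/\sinh(u^2).$$

Then $g(u)=u$, $R(u)=O(1/N)$ and $R(0)=u^2/(N\sinh u^2)$. Suppose that $\Pi\leqslant C(R+I)$, and fix $u$ so large that $Cu^2/\sinh u^2\leqslant1/2$. The component must be discarded with probability at least $1/2$ when $b=0$, and with probability $O(1/N)$ when $b=u$. By the Cauchy–Schwarz inequality, the square of the first probability is at most $e^{Lu^2}$ times the second. Thus $L\geqslant u^{-2}\log N-O(1)$.

For maximum risks, however, a single data set is enough. Let $\log^*N$ be the least $j\geqslant1$ for which the $j$-fold iterated natural logarithm of $N$ is at most one. It does not exceed 4 for $N\leqslant10^{10^6}$.

**THEOREM 2.** (a) *For every averaged estimator there is a pilot filter of size one such that*

$$\sup_\Theta\Pi\leqslant1000\,(\log^*N)\,\sup_\Theta R$$

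*for every solid set $\Theta$ and every choice of weights. The filter depends neither on $\Theta$ nor on the weights.*

(b) *For every pilot filter of size one there is an averaged estimator with $R_i(b)\leqslant2\,\Pi_i(b/\sqrt2)$ for all $b$ and $i$. Hence $\sup_\Theta R\leqslant2\sup_\Theta\Pi$ for every solid $\Theta$.*

**PROOF.** (a) By Lemma 1 we may assume that the estimator is symmetric. Put

$$J=\log^*N,\qquad L_1=40,\qquad L_{j+1}=e^{L_j/4}.$$

The numbers $m_j=L_j/8$ satisfy $m_1=5$ and $m_{j+1}\geqslant e^{m_j}$, so $m_J\geqslant\log N$. Since $8em\leqslant e^m$ for $m\geqslant5$, we obtain

$$L_Je^{1-L_J/4}\leqslant e^{-m_J}\leqslant1/N. \tag{12}$$

If $c'$ is a pilot of size one for $b$, then $c'/\sqrt{L_j}$ is a pilot of size $L_j$ for $b^j=b/\sqrt{L_j}$. Let $S_j$ be the set which the rule of Theorem 1 selects from it, and take $S=S_1\cup\dots\cup S_J$. By (9),

$$N^{-1}\mathsf P(i\in S)\leqslant96\sum_{j=1}^JR_i(b^j)+96JN^{-1}\min(b_i^2,1).$$

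To bound $b_i^2\,\mathsf P(i\notin S)$ when $b_i\neq0$, we distinguish three cases.

If $i$ is not active at $b^1$, then (10) gives $b_i^2\leqslant160R_i(b^1)$.

If the first $b^j$ at which $i$ is not active has $j>1$, we use (10) at $b^j$ and (11) at $b^{j-1}$. These give

$$b_i^2\,\mathsf P(i\notin S)\leqslant4L_jR_i(b^j)\,e^{1-L_{j-1}/4}=4e\,R_i(b^j).$$

If $i$ is active at all of $b^1,\dots,b^J$, then (11) at $b^J$ and (12) give

$$b_i^2\,\mathsf P(i\notin S)\leqslant e^{1-L_J/4}\min(b_i^2,L_J)\leqslant N^{-1}\min(b_i^2,1).$$

Combining these estimates and summing over $i$, we find

$$\Pi(b)\leqslant256\sum_{j=1}^JR(b^j)+97J\,I(b).$$

If $b\in\Theta$, then every $b^j$ lies in $\Theta$. The assertion follows from (6), since $256+7\cdot97<1000$.

(b) We split each data set by adding noise, a standard device (see [13]). Let $\zeta$ be an independent standard Gaussian vector, drawn afresh for each data set. The vectors $c+\zeta$ and $c-\zeta$ are independent, and $(c+\zeta)/\sqrt2$ is a pilot of size one for $b/\sqrt2$. Select $S$ from this pilot. Return $c_i-\zeta_i$ for $i\in S$, and zero otherwise. With $q=\mathsf P(i\in S)$, the average of $N$ such estimates has

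$$R_i(b)=(1-q)^2b_i^2+\frac{2q+q(1-q)b_i^2}N\leqslant(1-q)b_i^2+\frac{2q}N=2\,\Pi_i(b/\sqrt2).\qquad∎$$

Because the same filter serves for all solid sets, the theorem also covers adaptation to any family of them. For a single set it gives a formula. Let $M(\Theta)$ be the infimum of $\sup_\Theta R$ over averaged estimators, and define

$$\Psi(\Theta)=\sup_\mu\sum_iw_i\,\mathsf E\min\Big\{\mathsf E(b_i^2\mid c'),\ \frac{\sigma^2}N\Big\}.$$

Here $\mu$ ranges over finitely supported distributions on $\Theta$, the vector $b$ has the law $\mu$, and $c'=b+\sigma\xi$ is one data set. Thus $\Psi$ is the ideal risk with $b_i^2$ replaced by what one data set reveals about it.

**COROLLARY 1.** *For every solid $\Theta$ and all weights,*

$$\frac{\Psi(\Theta)}{1000\log^*N}\leqslant M(\Theta)\leqslant2\Psi(\Theta).$$

**PROOF.** The risk of a pilot filter is determined by the functions $\mathsf P(i\in S\mid c')$. These form a convex, weak-star compact subset of $(L^\infty)^r$, on which each $\Pi(b)$ is affine and continuous. By the minimax theorem [7], the least value of $\sup_\Theta\Pi$ is the supremum over $\mu$ of the least Bayes risk. By (5), this is $\Psi(\Theta)$. Now apply Theorem 2. ∎

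Exact whiteness of the noise is not needed here. Suppose that each $c^{(j)}$ has a known covariance between $\sigma^2I$ and $\lambda\sigma^2I$. Since noise can be added to each data set, $M(\Theta)$ lies between its values for these two covariances. Division of the data by $\sqrt\lambda$ shows that the two values differ by at most the factor $\lambda$.

## 4. Ideal and best averaged filter

To remove the factor $\log^*N$ in particular problems, we compare two solutions directly. The following lemma combines the constrained risk argument of Brown and Low [2] with Ingster's second-moment calculation for random signs [8].

**LEMMA 2.** *Let the estimator be symmetric, let $i\in T\subset\{1,\dots,r\}$, and let $b^T$ be obtained from $b$ by setting the components in $T$ to zero. Then*

$$g_i(b)^2\leqslant\frac{NR_i(b^T)}{\sigma^2}\,b_i^2\prod_{j\in T}\cosh(b_j^2/\sigma^2).$$

**PROOF.** Take expectations under $b^T$. By oddness, $g_i(b^T)=0$, so $\mathsf E\phi_i^2=NR_i(b^T)$. The likelihood ratio of $b$ to $b^T$ is $\prod_{j\in T}e^{b_jc_j-b_j^2/2}$. The parities of $\phi_i$ therefore give

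$$g_i(b)=\mathsf E\Big[\phi_i(c)\,\sinh(b_ic_i)\,e^{-b_i^2/2}\prod_{j\in T\setminus\{i\}}\cosh(b_jc_j)\,e^{-b_j^2/2}\Big].$$

The factors which multiply $\phi_i$ are independent, with second moments $\sinh b_i^2$ and $\cosh b_j^2$. Apply the Cauchy–Schwarz inequality and the bound $\sinh t\leqslant t\cosh t$. ∎

The first consequence concerns the situation of [14], in which the noise level is fixed and more data sets are collected.

**COROLLARY 2.** *Let $\Theta$ be solid, with $\sum_ib_i^4\leqslant D\sigma^4$ on $\Theta$. For every $N$ and every averaged estimator, there is a non-random set $S$ for which*

$$\sup_\Theta\Pi\leqslant4(1+e^{D/2})\sup_\Theta R .$$

**PROOF.** Assume symmetry, and let $S$ consist of the $i$ with $NR_i(0)\geqslant e^{-D/2}/4$. For these $i$ we have $1/N\leqslant4e^{D/2}R_i(0)$. For the others, Lemma 2 and $\cosh t\leqslant e^{t^2/2}$ give $|g_i(b)|\leqslant|b_i|/2$ on $\Theta$, so $b_i^2\leqslant4R_i(b)$. ∎

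In this regime, then, a filter chosen from the data is no better than a fixed one, apart from a factor independent of $N$, $r$ and the weights.

When $\bar c$ is inverted, thresholding imitates the ideal filter to within a factor of order $\log r$ [5]. We now find the corresponding factor for averaged estimators. In the next theorem, $\asymp$ denotes equality to within universal constants.

**THEOREM 3.** *Consider the predictive error, so that $w_i=1$.*

(a) *If $\Theta_k$ is the set of $b$ with at most $k$ non-zero components, $1\leqslant k\leqslant r$, then*

$$M(\Theta_k)\asymp\sigma^2\min\Big\{\frac rN,\ k\log\Big(e+\frac r{kN}\Big)\Big\}.$$

(b) *The least $\Lambda$ for which some averaged estimator satisfies $R(b)\leqslant\Lambda\,(\sigma^2/N+I(b))$ for all $b$ obeys*

$$\Lambda\asymp\min\{r,\ N\log(e+r/N)\}.$$

**PROOF.** Put $t=r/(kN)$, with $k=1$ in part (b).

For the upper bounds, least squares has the risk $r/N$. Alternatively, take the pilot filter of size one with

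$$S=\{i:|c_i'|>\tau\},\qquad\tau=1+\sqrt{2\log(e+t)}.$$

If $|b_i|\leqslant1$, then $\mathsf P(i\in S)\leqslant1/(e+t)$. On the event $i\notin S$ we have $|b_i|\leqslant\tau+|\xi_i|$, so $b_i^2\,\mathsf P(i\notin S)\leqslant4\tau^2$ for every $b_i$. Hence

$$\Pi(b)\leqslant5\tau^2\sum_i\min(b_i^2,1)+\frac r{N(e+t)}.$$

The last term is at most $k$. The sum is at most $k$ on $\Theta_k$, and is always at most $NI(b)$. Theorem 2(b) now gives both upper bounds.

For the lower bound in (a), we may assume that the estimator is symmetric and that $k\leqslant\lceil r/2\rceil$. Let $\bar R$ be its maximum risk. Let $b$ equal $u>0$ on a uniformly chosen set of $k$ indices and vanish elsewhere, and choose $i$ uniformly from this set. Given $b^{\{i\}}$, the index $i$ is uniform on $r-k+1\geqslant r/2$ positions. Therefore

$$\mathsf ER_i(b)\leqslant\bar R/k,\qquad \mathsf ER_i(b^{\{i\}})\leqslant2\bar R/r.$$

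By Lemma 2 and the triangle inequality,

$$u\leqslant\big(\mathsf Eg_i(b)^2\big)^{1/2}+\big(\mathsf ER_i(b)\big)^{1/2}\leqslant u\big(2N\bar Re^{u^2}/r\big)^{1/2}+(\bar R/k)^{1/2}.$$

Thus $\bar R\geqslant\frac k8\min(u^2,te^{-u^2})$. The choice $u^2=\frac12\log(e+t)$ proves (a). The lower bound in (b) follows, because $I\leqslant1/N$ on $\Theta_1$. ∎

Inversion of $\bar c$ attains the order $\sigma^2k\log(er/k)/N$ on $\Theta_k$. By contrast, further data sets improve an averaged estimator only logarithmically until $N$ reaches $r/k$. From then on, unregularized least squares is already of the best order.

## 5. Algorithm for unknown smoothness

We now consider the parameter error, and suppose that

$$\kappa^{-1}i^{-p}\leqslant s_i\leqslant\kappa i^{-p},\qquad p\geqslant0. \tag{13}$$

For a positive non-increasing sequence $\theta$, let $\Theta(\theta)$ be the ellipsoid $\sum_ia_i^2/\theta_i^2\leqslant1$. For real $K\geqslant1$, define

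$$\varepsilon_K=\frac{\sigma^2K^{2p+1}}N,\qquad d_k=\sigma^2k^{2p}\Big(\frac kN+\sqrt{k\log_+(k/K)}\Big),$$

$$\Phi_K(\theta)=\max_{1\leqslant k\leqslant r}\min(\theta_k^2,d_k),$$

where $\log_+=\max(\log,0)$. The first term of $d_k$ is the cost of estimating $k$ components from all the data. The second is the least energy at frequency $k$ which one data set can detect at the required level of confidence.

The algorithm runs as follows.

*Start.* Divide the indices into the blocks $B_k=\{i\leqslant r:k\leqslant i<2k\}$, where $k=1,2,4,\dots$ and $k\leqslant r$. Put $\tau_k=C_0d_k/k^{2p}$, where $C_0\geqslant2$ is a sufficiently large constant depending on $p$.

*Split.* For each data set $c$, draw a standard Gaussian vector $\zeta$, and form $c'=(c+\sigma\zeta)/\sqrt2$ and $c''=c-\sigma\zeta$.

*Select.* Retain the block $B_k$ if $k\leqslant2K$, or if $\sum_{i\in B_k}(c_i'^2-\sigma^2)>\tau_k$.

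*Exit.* Estimate $a_i$ by $c_i''/s_i$ on the retained blocks and by zero elsewhere. Average the $N$ results.

**THEOREM 4.** *Assume* (13). *There are constants $\gamma,C>0$, depending only on $p$ and $\kappa$, such that the following hold for all $r$, $N$, $\sigma$ and $K\geqslant1$.*

(a) *Every averaged estimator with $R(0)\leqslant\gamma\varepsilon_K$ has $\sup_{\Theta(\theta)}R\geqslant\gamma\,\Phi_K(\theta)$ for every $\theta$.*

(b) *The algorithm has $R(0)\leqslant C\varepsilon_K$, and $\sup_{\Theta(\theta)}R\leqslant C(\varepsilon_K+\Phi_K(\theta))$ for every $\theta$.*

**PROOF.** (a) Assume symmetry. Fix $k\leqslant r$, and let $T=\{i:k/2<i\leqslant k\}$. Take $b_i^2=t$ on $T$ and $b_i=0$ elsewhere. Then $E=\|x\|^2$ lies between constant multiples of $tk^{2p+1}$, and $x\in\Theta(\theta)$ whenever $E\leqslant\theta_k^2$. The largest admissible $t\leqslant1/N$, inserted in (6), gives a lower bound of order $\min(\theta_k^2,k^{2p+1}/N)$.

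If $k>K$, take instead the largest admissible $t$ with $t^2\leqslant2k^{-1}\log(k/K)$. By Lemma 2,

$$\sum_{i\in T}w_ig_i(b)^2\leqslant NR(0)\,t\,e^{kt^2/2}\leqslant\gamma K^{2p+1}\,t\,k/K\leqslant\gamma tk^{2p+1}\leqslant E/4,$$

provided that $\gamma$ is small. The triangle inequality gives $R(b)\geqslant E/4$. This is at least of order $\min\big(\theta_k^2,\ k^{2p}\sqrt{k\log(k/K)}\big)$. The two bounds together prove (a).

(b) By the proof of Theorem 2(b), it suffices to bound $\Pi$ when the selection is made from a pilot $c'=b+\xi$. The blocks with $k\leqslant2K$ contribute at most $C\varepsilon_K$.

For a block with $k>2K$, let $\nu=|B_k|\leqslant k$ and $h=\sum_{B_k}b_i^2$. The statistic used in the selection is

$$Q=h+2\sum_{B_k}b_i\xi_i+\sum_{B_k}(\xi_i^2-1).$$

The block contributes at most

$$Ck^{2p}\big\{h\,\mathsf P(Q\leqslant\tau_k)+(k/N)\,\mathsf P(Q>\tau_k)\big\}.$$

Suppose first that $h\leqslant\tau_k/3$, and put $v=(2p+3)\log(k/K)\leqslant(2p+3)k$. The second term of $Q$ exceeds $\sqrt{8hv}$ with probability at most $e^{-v}$. The third exceeds $2\sqrt{\nu v}+2v$ with probability at most $e^{-v}$, by [9, Lemma 1]. For large $C_0$ both thresholds are at most $\tau_k/3$. Hence

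$$\mathsf P(Q>\tau_k)\leqslant2e^{-v}\leqslant(K/k)^{2p+2}.$$

Suppose next that $h>\tau_k/3$. We have $k/N\leqslant\tau_k$, and also $h\,\mathsf P(Q\leqslant\tau_k)\leqslant C\tau_k$. The latter is immediate for $h\leqslant2\tau_k$. For larger $h$ it follows from Chebyshev's inequality, since $\operatorname{Var}Q=2\nu+4h$ and $\tau_k\geqslant\sqrt k$.

In either case, the contribution of the block is at most

$$C\Big\{\min\Big(\sum_{B_k}a_i^2,\ d_k\Big)+\varepsilon_K\frac Kk\Big\}.$$

The second terms sum to at most $C\varepsilon_K$, which proves the bound at zero. Since $d_{2k}\geqslant\sqrt2\,d_k$, the first terms with $d_k\leqslant\Phi_K$ sum to at most $C\Phi_K$. At the first block with $d_k>\Phi_K$, we have $\theta_k^2\leqslant\Phi_K$ by the definition of $\Phi_K$. The remaining first terms therefore sum to at most $C\sum_{i\geqslant k}a_i^2\leqslant C\theta_k^2\leqslant C\Phi_K$. ∎

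Given any averaged estimator, choose the least $K\geqslant1$ with $R(0)\leqslant\gamma\varepsilon_K$. The algorithm with this $K$ is then as good, to within a constant, on all ellipsoids with $\theta_1^2\geqslant\sigma^2/N$ at once. Thus one parameter describes all the attainable trade-offs between these ellipsoids.

Finally, take $\theta_i=i^{-\beta}$, and put

$$k_\beta=(N/\sigma^2)^{1/(2\beta+2p+1)}.$$

If $1\leqslant k_\beta\leqslant r$, the minimax risk of unrestricted estimators has the order $k_\beta^{-2\beta}=\sigma^2k_\beta^{2p+1}/N$. Inversion of $\bar c$ attains this order without knowledge of $\beta$; see [4].

**COROLLARY 3.** *Fix $0<\beta_0<\beta_1$. Consider a sequence of problems satisfying* (13), *with fixed $p$ and $\kappa$, in which $N/\sigma^2\to\infty$ and $r\geqslant k_{\beta_0}$. There are averaged estimators with maximum risk $O(k_\beta^{-2\beta})$, uniformly in $\beta\in[\beta_0,\beta_1]$, if and only if*

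$$N=O\big(\sigma^{-2/(4\beta_1+4p+1)}\big). \tag{14}$$

**PROOF.** Condition (14) is equivalent to $N^2=O(k_{\beta_1})$. If it holds, take $K=k_{\beta_1}$. Then

$$\sqrt{k\log_+(k/K)}\leqslant k/\sqrt K=O(k/N),$$

so both $\varepsilon_K$ and $\Phi_K$ are $O(k_\beta^{-2\beta})$. Apply Theorem 4(b).

Conversely, suppose that the maximum risks are at most $Dk_\beta^{-2\beta}$. Then Theorem 4(a) applies with $K=\max(1,D/\gamma)\,k_{\beta_1}$. Put $k=\lceil2K\rceil$, and fix $H\geqslant1$ with $\gamma H^{2\beta_0}>D$. Since $k_{\beta_0}/k_{\beta_1}\to\infty$, we can eventually choose $\beta\in[\beta_0,\beta_1]$ with $k_\beta=Hk$. We obtain

$$\gamma\min(k^{-2\beta},d_k)\leqslant D(Hk)^{-2\beta}.$$

By the choice of $H$, the minimum must be $d_k$. Therefore

$$\gamma\,\sigma^2k^{2p}\sqrt{k\log2}\leqslant D\sigma^2(Hk)^{2p+1}/N,$$

and $N^2=O(k)=O(k_{\beta_1})$. ∎

For $p=0$, the same critical exponent occurs under the different restriction of a budget of bits [16]. Condition (14) has a direct interpretation: one data set must be able to detect what all the data sets together are able to estimate.

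## 6. Conclusion

For repeated measurements of one linear system in Gaussian noise, the advice to invert first and average afterwards should be reversed. On solid sets of solutions, no ingenuity in the separate inversions recovers appreciably more than a filter chosen from one data set. This costs nothing when a good linear filter is known beforehand. It can cost a factor of order $N$, up to logarithms, when the solution is sparse, and it prevents adaptation to smoothness once (14) fails.

Our results concern the arithmetic mean with no subsequent processing. They do not cover medians, non-Gaussian noise, or sets of solutions which are not solid. We do not know whether the factor $\log^*N$ in Theorem 2 can be removed in general.
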